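# A short proof of global convergence for a derivative-free trust-region method with interior backtracking under linear inequality constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Gao and Cao proposed an affine-scaling derivative-free trust-region method with interior backtracking. Their main theorem states that the affine-scaling criticality measure tends to zero along the whole sequence of iterates. We give a short proof under their hypotheses: smoothness, boundedness, a rank condition, step-size-dependent error bounds on the models, and strict complementarity at the limit points of the iterates. The proof consists of three one-iteration estimates and one monotone sequence. It also applies when only the models certified by the algorithm are accurate, provided that the Armijo constant is below the success threshold and strict complementarity holds for the model multipliers. Examples show that these two provisos cannot be dropped, and that strict complementarity at KKT points alone is insufficient.

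**MSC:** 65K05; 90C30; 90C51; 90C56

**Keywords:** Affine scaling; Trust-region method; Derivative-free optimization; Interior backtracking; Global convergence

## 1 Introduction

This paper concerns the method of Gao and Cao [1] for the problem

$$
\min f(x)\quad\text{s.t.}\quad Ax\ge b, \tag{1}
$$

where $f$ is smooth, its derivatives cannot be evaluated, and $A\in\mathbb R^{m\times n}$ has rows $a_i^T$. We write $\Omega=\{x:Ax\ge b\}$ and $\operatorname{int}(\Omega)=\{x:Ax>b\}$.

### 1.1 Affine scaling and the criticality measure

References [2, 3] developed affine-scaling trust-region methods for linearly constrained problems with exact derivatives. Put

$$
D(x)=\operatorname{diag}\{Ax-b\},\qquad W(x)=AA^T+D(x).
$$

For an exact or approximate gradient $g$, the least-squares multiplier and the scaled descent direction are

$$
\lambda(x,g)=W(x)^{-1}Ag,\qquad h(x,g)=-\bigl(g-A^T\lambda(x,g)\bigr).
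$$

Criticality is measured by $\pi(x,g)=-g^Th(x,g)$. At an interior point, the Woodbury identity gives

$$
\pi(x,g)=g^TG(x)^{-1}g,\qquad G(x)=I+A^TD(x)^{-1}A\succeq I. \tag{2}
$$

We abbreviate $\pi(x)=\pi(x,\nabla f(x))$. Thus $\pi(x_k)$ is the quantity $\|\nabla f_k^Th_{f_k}\|$ of [1], and the main theorem [1, Theorem 2] asserts that $\pi(x_k)\to0$.

### 1.2 Derivative-free models and their convergence analysis

Reference [4] established the framework on which [1] is built. Reference [5] gave a compact analysis of a related method for convex constraints, with projections in place of scaling and backtracking. All three first show by contradiction that the criticality measure has lower limit zero. They then obtain the full limit from a second contradiction involving two interlaced subsequences, as in [6, Theorem 6.4.6]. That argument is still used in recent work [7, 8]. Reference [9] avoids it, for a different method, by using geometric growth of the radius between reductions.

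The smoothness and accuracy requirements of [1] are as follows.

**Assumption**

(A1) The function $f$ is twice continuously differentiable, with Lipschitz Hessian on an open set containing $\bigcup_{x\in\mathcal L}B(x,\Delta_{\max})$, where $\mathcal L=\{x\in\Omega:f(x)\le f(x_0)\}$.

**Definition 1** A model $m$ is *fully quadratic* on $B(x,\Delta)$, for a step size $\alpha\in(0,1]$, if for all $\|p\|\le\Delta$ its errors in Hessian, gradient and value at $x+\alpha p$ are at most $\kappa_{eh}\alpha\Delta$, $\kappa_{eg}\alpha^2\Delta^2$ and $\kappa_{ef}\alpha^3\Delta^3$, respectively, with fixed constants.

These are the error bounds (10)–(12) of [1]. We use only the gradient bound at $p=0$:

$$
\|\nabla f(x)-\nabla m(x)\|\le\kappa_{eg}\alpha^2\Delta^2\le\kappa_{eg}\Delta^2. \tag{3}
$$

**Motivation** The proof in [1], which is the only one we know, passes through nine lemmas, a preliminary theorem and a descent estimate imported from [3]. Much of this can be avoided. The criticality test compares the radius with the *square* of a scaled gradient norm. As a result, a fully quadratic model succeeds whenever the radius is below a fixed threshold, however close the iterate is to criticality.

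The resulting proof has the following features.

- It needs no positive lower bound on the radii and no transfer of limits from the model to the objective.
- It replaces the interlaced subsequences by the fact that $\pi(x_k)^{3/2}-cf(x_k)$ is eventually nondecreasing for a suitable constant $c$.
- It quotes only one result, the standard optimality conditions for a trust-region subproblem. No lemma of [1] or [3] is used.

Section 2 recalls the method and Sect. 3 contains the proof. Section 4, which the proof does not use, examines the hypotheses through examples.

**Notation** Norms are Euclidean and $B(x,\Delta)$ is a closed ball. We write $u\lesssim v$ if $u\le cv$, and $u=O(v)$ if $|u|\le cv$, where $c>0$ is independent of the iteration and of the trial step size. The quadratic model $m_k$ has gradient $g_k$ and Hessian $H_k$ at $x_k$. We set

$$
\pi_k=\pi(x_k,g_k),\quad \lambda_{m_k}=\lambda(x_k,g_k),\quad \lambda_{f_k}=\lambda(x_k,\nabla f(x_k)),\quad d_k^i=a_i^Tx_k-b_i,
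$$

and $D_k=D(x_k)$, $G_k=G(x_k)$, $C_k=\operatorname{diag}\{|\lambda_{m_k}|\}$. Note that $\pi_k$ belongs to the model, whereas $\pi(x_k)$ belongs to $f$.

## 2 The derivative-free trust-region method with interior backtracking

The search direction $p_k$ is a global solution of

$$
\min\ g_k^Tp+\tfrac12p^TB_kp\quad\text{s.t.}\quad p^TG_kp\le\Delta_k^2,\qquad B_k=H_k+A^TD_k^{-1}C_kA. \tag{4}
$$

In particular, $\|p_k\|\le\Delta_k$. For a step $s$, let

$$
\operatorname{Ared}(s)=f(x_k)-f(x_k+s),\qquad \operatorname{Pred}(s)=m_k(x_k)-m_k(x_k+s).
$$

**Algorithm 1** (Gao and Cao [1])

Choose $x_0\in\operatorname{int}(\Omega)$, a radius $\Delta\in(0,\Delta_{\max}]$, and $0\le\eta_0\le\eta_1<1$ with $\eta_1>0$. Choose $\kappa_1,\tau,\theta_0,\zeta,\omega\in(0,1)$, $\varsigma\ge1$ and $\varepsilon,\iota,\beta>0$. For $k=0,1,\dots$:

1. *Model.* Form $m_k$.
2. *Criticality test.* If $\pi_k>\varepsilon$, continue. Otherwise, stop if $m_k$ is fully quadratic on $B(x_k,\Delta)$ and $\Delta\le\iota\pi_k$. In the remaining case, replace $m_k$ by the model from Algorithm 2, recompute $\pi_k$, and replace $\Delta$ by $\min\{\max\{\tilde\Delta,\beta\pi_k\},\Delta\}$. From now on, $m_k$, $\pi_k$ and $\Delta_k$ denote the model, measure and radius that leave this step.
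3. *Direction.* Solve (4).
4. *Backtracking.* Let $\alpha_k$ be the first $t$ among $1,\tau,\tau^2,\dots$ such that
$$
f(x_k+tp_k)\le f(x_k)+\kappa_1tg_k^Tp_k\quad\text{and}\quad x_k+tp_k\in\Omega. \tag{5}
$$
Set $s_k=\theta_k\alpha_kp_k$, where $\theta_k=1$ if $x_k+\alpha_kp_k$ is interior, and $\theta_k\in(\theta_0,1)$ otherwise.
5. *Update.* Compute $\rho_k=\operatorname{Ared}(s_k)/\operatorname{Pred}(s_k)$.
   - (a) If $\rho_k\ge\eta_1$, the iteration is *successful*. Set $x_{k+1}=x_k+s_k$ and choose $\Delta\in[\Delta_k,\min\{\varsigma\Delta_k,\Delta_{\max}\}]$.
   - (b) If $\rho_k<\eta_1$ and $m_k$ is fully quadratic on $B(x_k,\Delta_k)$, set $\Delta=\zeta\Delta_k$. Take $x_{k+1}=x_k+s_k$ if $\rho_k\ge\eta_0$, and $x_{k+1}=x_k$ otherwise.
   - (c) In the remaining case, set $x_{k+1}=x_k$, improve the model by Algorithm 2, and choose $\Delta\in[\tilde\Delta,\Delta_k]$.

**Algorithm 2** (Model improvement)

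For $\tilde\Delta=\Delta,\omega\Delta,\omega^2\Delta,\dots$, make the model fully quadratic on $B(x_k,\tilde\Delta)$. Return the model and $\tilde\Delta$ as soon as its gradient $g$ satisfies $\tilde\Delta\le\iota\pi(x_k,g)$.

**Remark 1** Step 5 merges steps 7–9 of [1]. As in the proofs there, the radius is updated after accepted steps too. The intervals for $\theta_k$ and in 5(a) contain the choices made in [1]. No formula is given there for modifying the radius in 5(c), so we allow every value between the old radius and the one returned by Algorithm 2.

**Remark 2** Within the algorithm, "fully quadratic" means certified to be so. The purpose of 5(c) is to supply such a model, and, as in [1, 4], only finitely many iterations of type 5(c) occur in succession. The convergence theorem concerns infinite runs, so all inner loops are understood to finish. Our proof is unchanged if the stop in step 2 is replaced by continuing to step 3.

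## 3 Main results and discussion

The remaining standing assumptions of [1] are these.

**Assumptions**

(A2) The set $\mathcal L$ is bounded.

(A3) The gradients $\nabla f(x_k)$ and $g_k$ are uniformly bounded.

(A4) The Hessians $\nabla^2f(x_k)$ and $H_k$ are uniformly bounded.

(A5) The matrix $[A\ \ {-D(x)^{1/2}}]$ has full row rank on $\mathcal L$.

We assume (A1)–(A5) throughout this section. Then $\mathcal L$ is compact and $W$ is invertible on a neighborhood of it. Hence $W^{-1}$ and both multipliers are bounded on $\mathcal L$. Also, $\pi$ is continuously differentiable near $\mathcal L$, so it is bounded and Lipschitz on $\mathcal L$.

In [1], strict complementarity is taken to hold at every limit point of the iterates; see the proof of Theorem 3 there. Accordingly, for $\lambda_k=\lambda_{f_k}$ or $\lambda_k=\lambda_{m_k}$, we say that *strict complementarity holds for* $\{\lambda_k\}$ if every limit point $(x_*,\lambda_*)$ of $(x_k,\lambda_k)$ satisfies $a_i^Tx_*-b_i+|\lambda_*^i|>0$ for all $i$. For bounded sequences with $d_k^i>0$, this means

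$$
\inf_{k,i}\ \bigl(d_k^i+|\lambda_k^i|\bigr)>0. \tag{6}
$$

We treat two alternative hypotheses together.

**(H1)** The error bound (3) holds at each iteration with its step size, that is, $\|\nabla f(x_k)-g_k\|\le\kappa_{eg}\alpha_k^2\Delta_k^2$. Strict complementarity holds for $\{\lambda_{f_k}\}$ or for $\{\lambda_{m_k}\}$.

**(H2)** We have $\kappa_1<\eta_1$, and strict complementarity holds for $\{\lambda_{m_k}\}$.

Theorem 2 of [1] assumes the error bounds and strict complementarity, and its proof applies those bounds at every iteration (Lemmas 4 and 8 there). It is therefore covered by (H1). Its further hypothesis, the descent inequality (23), will not be assumed. Alternative (H2) is an extension in which uncertified models need not be accurate at all.

### 3.1 Error bounds

The first lemma records what the criticality test guarantees. Similar estimates appear in [5, Lemmas 3.4 and 3.6].

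**Lemma 1** *If $x_k\in\mathcal L$, then*

$$
\Delta_k+\pi(x_k)\lesssim\pi_k. \tag{7}
$$

*If step 2 or step 5(c) strictly reduces the radius at $x_k$, to a value $\Delta'$, then $\pi(x_k)\lesssim\Delta'$.*

*Proof* Let $g$ be the gradient of a model that is fully quadratic on $B(x_k,\delta)$, with $\delta\le\Delta_{\max}$. By (2) and (3),

$$
\pi(x_k)\le2\pi(x_k,g)+2\|\nabla f(x_k)-g\|^2\lesssim\pi(x_k,g)+\delta. \tag{8}
$$

If $\pi_k>\varepsilon$, then (7) holds because its left side is bounded. Otherwise, step 2 leaves a model that is fully quadratic on a ball of radius $\delta\le\iota\pi_k$, and $\Delta_k\le\max\{\iota,\beta\}\pi_k$. Now (8) gives (7).

If the radius is strictly reduced to $\Delta'$, then $\tilde\Delta\le\Delta'$, so Algorithm 2 rejected the radius $\delta=\tilde\Delta/\omega$. The corresponding model had $\pi(x_k,g)<\delta/\iota$, and (8) gives $\pi(x_k)\lesssim\Delta'$. □

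### 3.2 Sufficient descent property

We quote the following fact [10]. If $z$ globally minimizes $v^Tz+\frac12z^TQz$ on $\|z\|\le\Delta$, with $Q$ symmetric, then some $\nu\ge0$ satisfies $(Q+\nu I)z=-v$, $Q+\nu I\succeq0$ and $\nu(\Delta-\|z\|)=0$. With $z=G_k^{1/2}p_k$, this gives

$$
(B_k+\nu G_k)p_k=-g_k,\qquad B_k+\nu G_k\succeq0,\qquad \nu(\Delta_k-\|z\|)=0. \tag{9}
$$

Put $\gamma_k=-g_k^Tp_k$. The use of a multiplier of the subproblem to control the step to the boundary, in (11) below, follows the affine-scaling analyses [1–3].

**Lemma 2** *If $x_k\in\mathcal L$, then for all $t\in(0,1]$ and all $i$,*

$$
\gamma_k\gtrsim\pi_k^{1/2}\Delta_k\gtrsim\Delta_k^{3/2},\qquad \operatorname{Pred}(tp_k)\ge\tfrac12t\gamma_k, \tag{10}
$$

$$
\bigl(d_k^i+|\lambda_{m_k}^i|\bigr)\,|a_i^Tp_k|\lesssim d_k^i. \tag{11}
$$

*Proof* We drop the index $k$ from the matrices and vectors. Let $M=\max\{\|H\|,\|C\|\}\lesssim1$, so that $-MG\preceq B\preceq MG$. The matrix $N=G^{-1/2}BG^{-1/2}+\nu I$ is positive semidefinite, with eigenvalues in $[\nu-M,\nu+M]$. By (2) and (9),

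$$
\|Nz\|^2=\pi_k,\qquad z^TNz=\gamma_k.
$$

If $\nu>0$, then $\|z\|=\Delta_k$, whence $(\nu-M)\Delta_k\le\pi_k^{1/2}$. This inequality also holds if $\nu=0$. Therefore

$$
\pi_k\le\|N\|\gamma_k\le\bigl(2M+\pi_k^{1/2}/\Delta_k\bigr)\gamma_k. \tag{12}
$$

Since $\Delta_k^2\lesssim\Delta_k\lesssim\pi_k$ by (7), the first part of (10) follows. The second follows from $\operatorname{Pred}(tp)=t\gamma_k-\frac12t^2p^THp$ and $p^THp\le p^T(B+\nu G)p=\gamma_k$.

For (11), put $\mu=-D^{-1}(C+\nu I)Ap$. The first equation of (9) reads $A^T\mu=g+Hp+\nu p$. The terms containing $\nu$ cancel in

$$
W\mu=AA^T\mu+D\mu=A(g+Hp)-CAp,
$$

so $\|\mu\|\lesssim1$. Hence

$$
|\lambda_{m_k}^i|\,|a_i^Tp|\le(|\lambda_{m_k}^i|+\nu)|a_i^Tp|=d_k^i|\mu^i|\lesssim d_k^i.
$$

Adding $d_k^i|a_i^Tp|\lesssim d_k^i$ proves (11). □

Every accepted step has $\rho_k\ge0$ and $\operatorname{Pred}(s_k)>0$. By induction, all iterates lie in $\mathcal L$, and $\{f(x_k)\}$ is nonincreasing and convergent.

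**Lemma 3** *There is $\bar\Delta>0$ such that step 5(b) never occurs with $\Delta_k\le\bar\Delta$. If (H1) or (H2) holds, then every successful iteration satisfies*

$$
f(x_k)-f(x_{k+1})\gtrsim\pi_k^{1/2}\Delta_k. \tag{13}
$$

*Proof* Let $r_k=\nabla f(x_k)^Tp_k/g_k^Tp_k$. By (10), $\|p_k\|^2/\gamma_k\lesssim\Delta_k^{1/2}$. Taylor's theorem therefore gives, for $t\in(0,1]$,

$$
\frac{\operatorname{Ared}(tp_k)}{t\gamma_k}=r_k+O(t\Delta_k^{1/2}),\qquad
\frac{\operatorname{Pred}(tp_k)}{t\gamma_k}=1+O(t\Delta_k^{1/2}). \tag{14}
$$

Also by (10),

$$
|r_k-1|\lesssim\|\nabla f(x_k)-g_k\|\,\Delta_k^{-1/2}. \tag{15}
$$

For a fully quadratic model, (3) and (15) show that both quotients in (14) are $1+O(\Delta_k^{1/2})$. Thus $\rho_k\ge\eta_1$ whenever $\Delta_k$ is below a fixed threshold. This proves the first claim.

At a successful iteration, (10) gives

$$
f(x_k)-f(x_{k+1})\ge\tfrac12\eta_1\theta_0\alpha_k\gamma_k.
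$$

So (13) follows once we show that $\alpha_k\gtrsim1$. If $\alpha_k<1$, then $t=\alpha_k/\tau$ failed one of the two tests in (5).

*Suppose that the descent test failed.* Then (14) gives $r_k\le\kappa_1+O(\alpha_k)$. Under (H1), (15) gives $r_k=1+O(\alpha_k)$, so $1-\kappa_1\lesssim\alpha_k$. Under (H2), the inequality $\rho_k\ge\eta_1$ and (14) give $r_k\ge\eta_1+O(\alpha_k)$, so $\eta_1-\kappa_1\lesssim\alpha_k$.

*Suppose that the feasibility test failed.* Then $d_k^i<t|a_i^Tp_k|$ for some $i$, and (11) gives

$$
d_k^i+|\lambda_{m_k}^i|\lesssim\alpha_k.
$$

Under (H1) the same holds with $\lambda_{f_k}^i$, because $\|\lambda_{f_k}-\lambda_{m_k}\|\lesssim\|\nabla f(x_k)-g_k\|\lesssim\alpha_k$. In either case, (6) yields $\alpha_k\gtrsim1$. □

### 3.3 Global convergence

**Theorem 1** *Suppose that (A1)–(A5) hold, and let $\{x_k\}$ be an infinite sequence generated by Algorithm 1. If (H1) or (H2) holds, then*

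$$
\lim_{k\to\infty}\|\nabla f_k^Th_{f_k}\|=\lim_{k\to\infty}\pi(x_k)=0.
$$

*Proof* First, $\Delta_k\to0$, by the usual argument of [4]. Indeed, (7) and (13) show that $\Delta_k^{3/2}$ is summable over the successful iterations. If there are infinitely many, use $\Delta_k\le\varsigma\Delta_j$, where $j$ is the last successful iteration before $k$. If there are finitely many, the radius is eventually nonincreasing and, by Remark 2, is multiplied by $\zeta$ infinitely often.

By Lemma 3, there is now an index $K$ from which on step 5(b) does not occur. Since $\Delta_k\to0$, the radius must be strictly reduced infinitely often in step 2 or step 5(c), to values tending to zero. Lemma 1 gives

$$
\liminf_{k\to\infty}\pi(x_k)=0. \tag{16}
$$

For $k\ge K$, either $x_{k+1}=x_k$ or the iteration is successful. In the latter case, convexity of $u\mapsto u^{3/2}$, Lipschitz continuity of $\pi$, (7) and (13) give

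$$
\begin{aligned}
\pi(x_k)^{3/2}-\pi(x_{k+1})^{3/2}
&\le\tfrac32\pi(x_k)^{1/2}\,|\pi(x_k)-\pi(x_{k+1})|\\
&\lesssim\pi_k^{1/2}\Delta_k\lesssim f(x_k)-f(x_{k+1}).
\end{aligned}
$$

Hence, for some $c>0$, the bounded sequence $\pi(x_k)^{3/2}-cf(x_k)$ is nondecreasing for $k\ge K$, and so it converges. Since $f(x_k)$ converges, so does $\pi(x_k)$. By (16), the limit is zero. □

**Remark 3** The last step rests on $f(x_k)-f(x_{k+1})\gtrsim\pi(x_k)^{1/2}\|x_{k+1}-x_k\|$. This is a scaled form of the descent condition used in [11] to prove convergence of iterates for analytic functions.

**Remark 4** With $\lambda=\lambda(x,\nabla f(x))$, one has $\pi(x)=\|\nabla f(x)-A^T\lambda\|^2+\lambda^TD(x)\lambda$. Under the hypotheses of Theorem 1, every limit point therefore satisfies the stationarity and complementarity equations of (1). Like the statement of [1, Theorem 2], this does not address the sign of $\lambda$.

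## 4 Examples

The first example shows that strict complementarity must be understood at limit points, even for exact Taylor models. In it, $\alpha_k\to0$ while the radius stays fixed. The proof of [1, Lemma 8] does not treat this situation; in Lemma 3 it is excluded by (6) and (11).

**Example 1** (Strict complementarity at KKT points is insufficient) Write $x=(u,y)$, impose $y\ge0$ and $d:=1+u+y\ge0$, and let

$$
f(x)=\exp(1-e^ud)+\max\{u-1,0\}^4+\max\{y-1,0\}^4.
$$

Use the second-order Taylor models, $\varepsilon<1$, and initial radius $\Delta_{\max}=2$. Then (A1)–(A5) hold, and so do the error bounds for every step size. Inequality (23) of [1] follows from (10) and (12).

A KKT point must have $\nabla f\ge0$ componentwise. However, $\partial_yf<0$ on the edge $y=0$, and $\partial_uf<0$ on the edge $d=0$. All KKT points are therefore interior, and hence strictly complementary.

Near the origin, with $w=\exp(1+u-e^ud)$, direct calculation gives

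$$
\nabla f=-w(d+1,1)^T,\qquad \lambda=(0,-w)^T,\qquad \pi(x)=w^2d(d+1).
$$

Let $x\to0$ with $y>0$. Then $\pi(x)\to2$, and the objective of (4) tends to $-2p_1-p_2+(p_1+p_2)^2$. The constraint is

$$
\|p\|^2+p_2^2/y+(p_1+p_2)^2/d\le4.
$$

It forces $p_2\to0$ and admits $(1,0)^T$, so the solutions satisfy $p\to(1,0)^T$. Consequently $g+Bp\to(0,1)^T$. The two components of the first equation in (9) now give $\nu\to0$ and $\nu p_2/y\to-1$. Thus, near the origin, $\nu>0$, $p_2<0$ and the constraint is active, which gives $p_2^2/y\to2$.

The largest feasible step size is therefore $\Gamma=y/|p_2|\sim\sqrt{y/2}$. Since $-g^Tp\to2$, both quotients in (14) tend to $1$, uniformly for $0<t\le\Gamma$. On a small ball $U$ about the origin we thus have $\pi>1$, the step size lies in $(\tau\Gamma,\Gamma]$, the iteration is successful, and the radius remains $2$. For $x_k\in U$, moreover,

$$
y_{k+1}\le(1-\tau\theta_0)y_k,\qquad \|x_{k+1}-x_k\|\le\sqrt{y_k}.
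$$

Start from $(0,y_0)$ with $y_0>0$ small. By induction, the path has length at most $\sqrt{y_0}/(1-\sqrt{1-\tau\theta_0})$ and stays in $U$. It converges to a point with $y=0$, and $\pi(x_k)>1$ for all $k$.

The other two examples concern (H2), where uncertified models may be inaccurate.

**Example 2** (In (H2), $\lambda_{m_k}$ cannot be replaced by $\lambda_{f_k}$) In Example 1, take $\kappa_1<\eta_1$ and replace $f$ by $f+y$, but keep the old model gradients and Hessians. Since $p_2\to0$, both quotients in (14) still tend to $1$. The iterates behave as before, and no model is ever tested for accuracy. At their limit the true multiplier is $(1,-w)^T$, so strict complementarity holds for $\{\lambda_{f_k}\}$. Yet the true measure there is still $w^2d(d+1)>0$.

**Example 3** (In (H2), $\kappa_1<\eta_1$ cannot be dropped) Let $\kappa_1\ge\eta_1$ and $\varepsilon\le1/10$. Minimize $x^2/2$ subject to $x\ge-1$, starting from $x_0=1$, with

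$$
H_k=0,\qquad g_k=(1-\delta_k)x_k/\kappa_1,\qquad \delta_k=2^{-k-3}.
$$

For $x_k>0$ the direction is negative, and a step $s<0$ passes the descent test exactly when $|s|\le2\delta_kx_k$. Thus $\theta_k=1$ and $\rho_k\ge\kappa_1\ge\eta_1$. By induction,

$$
x_k\ge\prod_{j<k}(1-2\delta_j)\ge\tfrac12,\qquad \pi_k=g_k^2\,\frac{x_k+1}{x_k+2}>\tfrac1{10},
$$

so no model is ever tested for accuracy. Assumptions (A1)–(A5) hold, and (6) holds because the iterates stay away from the boundary. Nevertheless, $\pi(x_k)\ge3/20$ for all $k$.

## 5 Conclusions

We have given a short proof of the global convergence theorem of Gao and Cao.

(1) Under (A1)–(A5), their model error bounds and strict complementarity at limit points, the criticality measure tends to zero. The criticality test supplies the lower limit, and one monotone sequence supplies the existence of the limit.

(2) The same proof allows inaccurate uncertified models if $\kappa_1<\eta_1$ and strict complementarity holds for the model multipliers. Neither condition can simply be removed.

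(3) Strict complementarity at KKT points alone does not imply the conclusion, even with exact Taylor models.

## References

1. Gao, J., Cao, J.: A class of derivative-free trust-region methods with interior backtracking technique for nonlinear optimization problems subject to linear inequality constraints. *J. Inequal. Appl.* **2018**, 108 (2018)
2. Coleman, T.F., Li, Y.: A trust region and affine scaling interior point method for nonconvex minimization with linear inequality constraints. *Math. Program.* **88**(1), 1–31 (2000)
3. Zhu, D.: A new affine scaling interior point algorithm for nonlinear optimization subject to linear equality and inequality constraints. *J. Comput. Appl. Math.* **161**(1), 1–25 (2003)
4. Conn, A.R., Scheinberg, K., Vicente, L.N.: Global convergence of general derivative-free trust-region algorithms to first- and second-order critical points. *SIAM J. Optim.* **20**(1), 387–415 (2009)
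5. Hough, M., Roberts, L.: Model-based derivative-free methods for convex-constrained optimization. arXiv:2111.05443 (2021)
6. Conn, A.R., Gould, N.I.M., Toint, Ph.L.: *Trust-Region Methods*. SIAM, Philadelphia (2000)
7. Rieussec, J., Bastin, F.: Structural conditions on trust-region radius updates. Part I: first-order convergence and complexity. arXiv:2606.30202 (2026)
8. Antil, H.: Relative primal–dual gap certificates for operator-composite trust-region methods. arXiv:2609.27348 (2026)
9. Demirci, F., Sabug, L., Jr., Fasel, U., Kerrigan, E.C.: Quadratic envelope search for evaluation-efficient derivative-free optimization. arXiv:2611.38216 (2026)
10. Moré, J.J., Sorensen, D.C.: Computing a trust region step. *SIAM J. Sci. Stat. Comput.* **4**(3), 553–572 (1983)
11. Absil, P.-A., Mahony, R., Andrews, B.: Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.* **16**(2), 531–547 (2005)
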